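\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\ECE}{ECE}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\def\epsilon{\varepsilon}

\title{A nearly universal metric of calibration for probabilistic predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Forecasts of a 30\% chance of rain are calibrated if rain follows 30\% of them.
Binned and cumulative metrics both reduce departures from calibration to one
number, and each can lose in its own sampling noise a departure that the other
reports clearly. Is some metric as sensitive as every other, on every
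distribution? This paper answers the question for all seminorms of the graph of
cumulative differences that are unaffected by stretching the horizontal axis.
The class includes the Kolmogorov-Smirnov and Kuiper metrics, the binned errors
maximized over the placement of the bins, and the exact calibration error.

With $n$ observations, some metric has a signal-to-noise ratio within a factor
of order $(\log n)^{1/4}$ of that of every other metric, on every distribution,
and no metric achieves a factor of smaller order. Up to a further
$\sqrt{\log\log n}$, the optimum is attained by a statistic with no parameters:
the root of the sum of squares of the bins' total miscalibrations, maximized
over all binnings. In comparison, the cumulative metrics lose a factor of order
at least $n^{1/4}$, and every choice for the number of bins loses at least
$n^{1/6}$. The upper bound rests on a random change of variable that makes any
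function of bounded square variation look like noise. The lower bound comes
from the Leighton-Shor theory of matchings.
\end{abstract}

\section{Introduction}

Consider predictions that are 25 percentage points too low on one range of
scores, 25 points too high on the next, and so on, across $k$ equally likely
ranges. With $n$ observations, a histogram having one bin per range shows the
defect at about $\sqrt{n/k}$ times the level of its noise. The graph of
cumulative differences between outcomes and predictions is a zigzag, whose
height is only about $\sqrt{n}/k$ times the level of its noise. If the
predictions are too low everywhere, then the advantage changes sides: the ratio
is $\sqrt{n}$ for the cumulative graph and still $\sqrt{n/k}$ for the histogram.

In general, we observe $n$ independent draws from an unknown distribution $P$
of a score $S \in [0,1]$ and a response $R \in \{0,1\}$. We sort them by score
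and form the differences $x_j = (R_j - S_j)/n$. Arrieta-Ibarra, Gujral, Tannen,
Tygert, and Xu~\cite{source} compare two ways of summarizing this sequence. The
empirical calibration errors (ECEs) aggregate its sums over bins. The
cumulative errors ECCE-MAD and ECCE-R are the largest absolute value and the
range of its partial sums. Those authors object that bins impose a trade-off
between resolution and noise and invite manipulation, and they recommend the
cumulative errors as a standard.

A standard ought to withstand comparison with all of its possible rivals. We
take as rivals all seminorms of the sequence $x$ that ignore zero entries and
do not grow when adjacent entries are pooled. These are the seminorms that an
analyst cannot alter by stretching the horizontal axis of the cumulative graph.
Each has a noise floor, and hence a signal-to-noise ratio at each $P$. The
{\it deficiency} of a metric is the largest factor by which a rival's ratio can
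exceed its own.

The main result, Theorem~\ref{main}, is that the least possible deficiency has
order exactly $(\log n)^{1/4}$. The {\it square variation}
\begin{equation}
\label{V}
V(x) = \max_{\text{binnings}}
\Bigl( \sum_{\text{bins } I} \Bigl( \sum_{j \in I} x_j \Bigr)^2 \Bigr)^{1/2},
\end{equation}
in which the maximum is over partitions into any number of intervals, has
deficiency $O((\log n)^{1/4}\sqrt{\log\log n})$. Furthermore, every metric
whose noise floor is $O(n^{-1/2})$ is at most a constant times
$V \log^{1/4}(2/V)$, and among such metrics none is strongest. The results
assume nothing about the smoothness of the calibration curve or the
distribution of the scores.

Earlier comparisons concern particular metrics. Cumulative statistics for
calibration appear in~\cite{source} and~\cite{gupta}. Rossellini et
al.~\cite{rossellini} prove that the population version of the ECCE-R is
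estimable at the rate $n^{-1/2}$ and controls both monotone decision rules and
the distance from calibration of~\cite{blasiok}. They ask for metrics that are
both strong and estimable; Theorem~\ref{domination} below limits how strong any
metric in our class can be, given its noise floor. The recent proposals
of~\cite{bairaktari} and~\cite{chatterjee} are not seminorms and lie outside
the class. Testing for perfect calibration, as in~\cite{tcal}, is a different
problem from measuring miscalibration.

The class itself is old. Brunel and Sucheston~\cite{brunel} introduced such
norms in the geometry of Banach spaces, and Frosini and Landi~\cite{frosini}
studied them for comparing shapes. The square variation goes back to
Wiener~\cite{wiener}, and its size on a random walk is known
from~\cite{qian} and~\cite{lewko}. What appears to be new is its approximate
dominance over the whole class and the exact price of universality. Treating
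each dyadic scale separately gives a factor of $\log n$; the main work below is
in making all scales share one sample of noise. Perturbing a curve at many
scales under a quadratic budget for its slope is an idea from the lower bounds
for random matchings of~\cite{akt} and~\cite{shor}. Our lower bound uses the
corresponding upper bounds of~\cite{leighton} and~\cite{rhee}.

Section~\ref{methods} states and proves the theorems. Section~\ref{results}
works through two families of examples, and Section~\ref{conclusion} concludes.

\section{Methods}
\label{methods}

Subsection~\ref{defs} fixes the notation. Subsection~\ref{single} bounds a
metric on oscillations of a single size in terms of its noise floor.
Subsection~\ref{multi} handles all sizes simultaneously, by writing a given
graph as an average of reparameterized random graphs that are no larger than
noise. Subsection~\ref{lower} constructs a rival that outperforms any given
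metric. Subsection~\ref{robust} shows that little is gained by allowing other
estimators or by dropping the invariance. Subsection~\ref{consequences}
assembles the conclusions.

\subsection{Definitions}
\label{defs}

We write $a \lesssim b$ when $a \le Cb$ for an absolute constant $C$, and
$a \asymp b$ when also $b \lesssim a$. The variables
$\epsilon_1, \epsilon_2, \dots$ are independent uniform signs.

A {\it metric} is a function $N$ on finite real sequences, not identically
zero, such that
\begin{enumerate}
\item[(M1)] $N$ is a seminorm on the sequences of each length,
\item[(M2)] inserting a zero anywhere leaves $N$ unchanged, and
\item[(M3)] replacing two adjacent entries with their sum does not increase $N$.
\end{enumerate}
By (M1) and (M2), $N(x) \le N(1)\|x\|_1$, and splitting an entry $a$ into
$(ta, (1-t)a) = t(a,0) + (1-t)(0,a)$, where $0 \le t \le 1$, does not increase
$N$. By (M3), such splitting leaves $N$ unchanged.

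For a function $F$ with finite total variation $\TV(F)$, let $N(F)$ be the
supremum of $N$ over the sequences of increments of $F$ along partitions of its
domain. This is a seminorm, and $N(F \circ \theta) = N(F)$ for every continuous
nondecreasing surjection $\theta$. If $F$ is piecewise linear, then the
partition at its nodes attains the supremum. Likewise, for a distribution $P$,
\[
N(P) = \sup N\bigl(\mu(I_1), \dots, \mu(I_j)\bigr),
\qquad \mu(I) = \E\bigl[(R-S)\,1_{S \in I}\bigr],
\]
over all partitions of $[0,1]$ into consecutive intervals. For the empirical
distribution $\hat P_n$ of observations with distinct scores, $N(\hat P_n)$ is
$N$ applied to the sorted differences $(R_j - S_j)/n$.

The ECCE-MAD, the ECCE-R, and $V$ are metrics. So is $\|x\|_1$, whose value at
$P$ is the exact calibration error $\ECE(P) = \E\bigl|\E[R \mid S] - S\bigr|$.
So is $\ECE_m$, the maximum of $\sum_I |\sum_{j \in I} x_j|$ over binnings with
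at most $m$ bins. (This weights each bin by its share of the observations,
whereas~\cite{source} weights by width.) More generally, any uniformly bounded
class of weights $w$, as in~\cite{gopalan}, gives the metric
$\sup |\sum_j w(s_j) x_j|$, with the supremum over $w$ and over
$s_1 \le s_2 \le \cdots$.

The {\it noise floor} of $N$ is
\[
\eta_n(N) = \rho_n(N)/n,
\qquad \text{where} \qquad
\rho_n(N) = \E N(\epsilon_1, \dots, \epsilon_n).
\]
The following standard fact justifies the name.

\begin{lemma}
\label{floor}
For every $P$, $\E|N(\hat P_n) - N(P)| \le 2\eta_n(N)$. The supremum of
$\E N(\hat P_n)$ over perfectly calibrated $P$ is at least $\eta_n(N)/2$.
\end{lemma}

\begin{proof}
The triangle inequality and symmetrization bound the expected error by twice
the expected value of $N$ on the sorted sequence $\epsilon_j(R_j - S_j)/n$;
tied scores only pool entries. Since $|R_j - S_j| \le 1$, the contraction
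principle gives the first claim. For the second, let the scores be uniform on
an interval shrinking to $1/2$.
\end{proof}

The signal-to-noise ratio of $N$ at $P$ and the deficiency of a metric $M$ are
\[
\SNR_n(N,P) = \frac{N(P)}{\eta_n(N)},
\qquad
D_n(M) = \sup_{N,\,P} \frac{\SNR_n(N,P)}{1 + \SNR_n(M,P)}.
\]
The 1 in the denominator discounts signals that lie below the noise for both
metrics. The rival $N$ may depend on both $P$ and $n$.

We will use three published results.
\begin{enumerate}
\item[(A)] {\it Subgaussian comparison} \cite{talagrand87,talagrand14}. If a
random vector $Z \in \mathbb{R}^d$ satisfies
$\E e^{\langle h, Z\rangle} \le e^{|h|^2/2}$ for all $h$, then
$\E N(Z) \lesssim \E N(g)$ for every seminorm $N$, where $g$ is a standard
Gaussian vector.
\item[(B)] {\it Generic chaining} \cite{talagrand14}. If a separable process
$(Z_t)_{t \in T}$ has centered subgaussian increments with respect to a
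distance $d$, and $T_j \subseteq T$ satisfy $\log|T_j| \lesssim 2^j$, then
$\E \sup_{s,t}|Z_s - Z_t| \lesssim
\operatorname{diam} T + \sup_t \sum_{j \ge 0} 2^{j/2} d(t,T_j)$.
\item[(C)] {\it Square variation of a random walk} \cite{lewko}. Almost surely,
$V(\epsilon_1,\dots,\epsilon_n)^2 \sim 2n\log\log n$.
\end{enumerate}
By the inequalities of Kahane and of Paley and Zygmund,
$V(\epsilon_1,\dots,\epsilon_n)$ exceeds half its mean with probability bounded
away from 0. Thus (C) gives
\begin{equation}
\label{Vfloor}
\eta_n(V) \lesssim \sqrt{(\log\log n)/n} \qquad (n \ge 16).
\end{equation}

\subsection{A single scale}
\label{single}

This subsection collects elementary consequences of the axioms. The {\it comb}
with heights $c_1, \dots, c_j$ is the sequence $(c_1,-c_1,\dots,c_j,-c_j)$.

\begin{lemma}
\label{basic}
Every metric $N$ has the following properties, where $\rho_j = \rho_j(N)$.
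\begin{enumerate}
\item[(a)] The sequence $\rho_j$ is nondecreasing and subadditive, and
$\rho_i \le 2\sqrt{i/j}\,\rho_j$ for $i \le j$.
\item[(b)] $\E N(g_1,\dots,g_j) \lesssim \rho_j$ for independent standard
Gaussian variables $g_i$.
\item[(c)] On a comb with $j$ heights in $[-1,1]$, $N$ is at most $2\rho_j$.
\item[(d)] If $F$ vanishes at the left end of its domain, then
$N(F) \le 10\rho_n(\|F\|_\infty + \TV(F)/n)$ for every $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Jensen's inequality gives monotonicity, and the triangle inequality gives
subadditivity. Pool $qi$ signs into $i$ groups of $q = \lfloor j/i \rfloor$.
The sums are independent and symmetric, with expected absolute values at least
$\sqrt{q/2}$. Averaging over the absolute values gives
$\rho_j \ge \rho_{qi} \ge \sqrt{q/2}\,\rho_i$, and $q \ge j/(2i)$.

(b) Write $g_i = \int_0^\infty \operatorname{sign}(g_i) 1_{|g_i| > t}\,dt$.
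By (M2), (a), and Jensen's inequality, the expected value of $N$ on the
integrand is at most $2\rho_j\sqrt{\Pr(|g_1| > t)}$, which is integrable.

(c) Put $\epsilon_i$ in position $2i-1$ with probability
$(1 + c_i\epsilon_i)/2$ and in position $2i$ otherwise, with zeros elsewhere.
The result has the same value of $N$ as $(\epsilon_1,\dots,\epsilon_j)$, and
its mean is half the comb.

(d) A sequence of length $j$ whose partial sums lie in $[-1,1]$ is the sum of
two combs padded with zeros, whose heights are the odd and the even partial
sums, and of one final entry. So $N$ is at most $5\rho_j$ on it. Now suppose
that $\|F\|_\infty \le 1$ and $\TV(F) \le n$, fix a partition, and let $U$ be
uniform on $[0,1)$. The function $\lfloor F + U \rfloor$ has mean $F$ and
values in $\{-1,0,1\}$. The number $j$ of its nonzero increments along the
partition has mean at most $n$, and $\rho_j \le (1 + j/n)\rho_n$. Convexity
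finishes the proof.
\end{proof}

\subsection{All scales together}
\label{multi}

This subsection proves the upper bounds, Theorem~\ref{domination} and
Corollary~\ref{envelope}.

Let $m = 2^K$ with $K \ge 1$. The letter $J$ denotes a dyadic subinterval of
$[0,1]$ of length $|J| = 2^{-k}$, where $0 \le k < K$; we call $k$ its
{\it level}. Let $\Lambda_J$ be the symmetric tent of height 1 supported on
$J$. For any function $F$ and $J = [s,t]$, put
\[
a_J(F) = |J|^{-1/2}
\Bigl( F\bigl(\tfrac{s+t}{2}\bigr) - \tfrac{F(s)+F(t)}{2} \Bigr).
\]
At the multiples of $1/m$ in $[0,1]$, $F$ agrees with an affine function plus
$\sum_J a_J(F)|J|^{1/2}\Lambda_J$. Let $\mathcal{F}$ be the span of the tents.

Given a power of two $B$, divide each level into {\it blocks} of $B$
consecutive intervals; a level with fewer than $B$ intervals forms one block.
Define
\[
\|a\| = \max_{\text{blocks}}
\Bigl( \frac1B \sum_{J \in \text{block}} a_J^4 \Bigr)^{1/4},
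\qquad \|F\| = \|a(F)\|.
\]
The next theorem is the core of the paper.

\begin{theorem}
\label{core}
There is an absolute constant $B_0$ such that, if $B \ge B_0\sqrt{K}$, then
\[
N(F) \lesssim \sqrt{B/m}\;\rho_m(N)\,\|F\|
\]
for every metric $N$ and every $F \in \mathcal{F}$.
\end{theorem}

\begin{proof}
Let $\kappa \le 1/64$ be a power of $1/2$, to be fixed at the end, and let
$B_0 = 1/\kappa$. Within this proof, implied constants do not depend on
$\kappa$, and $C_\kappa$ denotes a quantity depending only on $\kappa$. Put
$\Gamma = \rho_m/\sqrt{m}$, so that $N(1) = \rho_1 \le 2\Gamma$. Let $\Theta$
be the maximum of $N$ over the unit ball of $\mathcal{F}$, which is finite
because $\mathcal{F}$ is finite-dimensional. Fix $F$ with $\|F\| \le 1$.

{\it Step 1: expansion in functions of mean zero.}
Let $\hat J$ be the dyadic parent of $J$. Set
$\psi_J = \Lambda_J - \Lambda_{\hat J}/2$, except that
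$\psi_{[0,1]} = \Lambda_{[0,1]}$. Apart from this exception, $\psi_J$ is
supported on $\hat J$ and has integral zero, and it is bounded by 1 with
Lipschitz constant at most $3/|J|$. Substituting
$\Lambda_J = \psi_J + \Lambda_{\hat J}/2$ repeatedly gives
\[
F = \sum_J \beta_J |J|^{1/2}\psi_J,
\qquad
\beta_J = \sum_{i \ge 0} 2^{-i/2}\,\bar a_{J,i},
\]
where $\bar a_{J,i}$ is the average of $a(F)$ over the descendants of $J$ that
are $i$ levels down. The descendants of a block occupy at most $2^i$ blocks, so
Jensen's inequality gives $\|\bar a_{\cdot,i}\| \le 1$. Hence $\|\beta\| \le 4$.

Call $J$ {\it fine} if $|J| \le 1/B$, and let $F_0$ be the sum of the fine
terms. By H\"older's inequality,
\begin{equation}
\label{coarse}
N(F - F_0) \le N(1)\TV(F - F_0)
\lesssim \Gamma \sum_{2^k < B} 2^{-k/2}\,2^{3k/4}B^{1/4}
\lesssim \Gamma\sqrt{B}.
\end{equation}

Consider the dyadic subdivisions of $\Omega_1 = [0,2]$ and of
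$\Omega_2 = [-2/3,4/3]$ into intervals of a common length $2^{-i} \le 1$. Their
nodes are at least $2^{-i}/3$ apart. So for each fine $J$ we can choose an
interval $I(J)$ of length $B|J|$, from one of the two systems, that contains
the center of $\hat J$ at a distance $d_J \ge B|J|/6$ from its boundary.
Steps 2--4 treat the two systems separately. We write $\Omega$ for $\Omega_1$ or
$\Omega_2$, and sum only over the fine $J$ assigned to it.

{\it Step 2: a random change of variable.}
Put $\delta = \kappa/B$. Give an independent uniform sign $\sigma_I$ to each
dyadic subinterval $I$ of $\Omega$ with $|I| \ge 1/m$. Let $h_I$ be $1$ on the
left half of $I$, $-1$ on the right half, and 0 elsewhere. Define an increasing
homeomorphism $\theta$ of $\Omega$, of the kind introduced in~\cite{dubins}, by
\[
\theta' = \prod_I (1 + \delta\sigma_I h_I).
\]
Let $A_I$ be the increasing affine map taking $I$ onto $\theta(I)$, and let
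$\lambda_I$ be its slope. On $I$ we have $\theta = A_I \circ \theta_I$. Here
$A_I$ depends only on the signs of the strict ancestors of $I$, while the
homeomorphism $\theta_I$ of $I$ depends only on the signs of $I$ and its
descendants. Let $G_I$ be the event that $|\lambda_I - 1| \le 1/2$. Since
$\lambda_I$ has mean 1 and variance at most $(1+\delta^2)^{K+2} - 1 \le 1/8$,
its probability $p_I$ is at least $1/2$.

The signs $i$ generations below $I$ move the points of $I$ by at most
$(\delta|I|/2)((1+\delta)/2)^i$. Also
$\E[\theta_I' \mid \sigma_I] = 1 + \delta\sigma_I h_I$. Therefore, for
$t \in I$,
\begin{equation}
\label{move}
|\theta_I(t) - t| \le 2\delta|I|,
\qquad
\E[\sigma_I\theta_I(t)] = \delta\dist(t,\partial I).
\end{equation}

{\it Step 3: a random function that is no larger than noise.}
Let $\Psi_J$ be the antiderivative of $\psi_J$ supported on $\hat J$. With
$I = I(J)$ in each term, define
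\[
X = \sum_J \frac{\beta_J|J|^{1/2}}{\delta\,d_J\,p_I}\;
\sigma_I\,1_{G_I}\;\Psi_J \circ A_I^{-1}.
\]
Put $v_J = |J|^{-1/2}\,1_{G_I}\,\psi_J \circ A_I^{-1}$. Since
$\delta d_J \ge \kappa|J|/6$, we have $X' = \sum_I \sigma_I u_I$, where $u_I$
is a combination of the $v_J$ with $I(J) = I$, with coefficients at most
$24|\beta_J|/\kappa$ in absolute value. Those $J$ number at most $B$ and lie in
at most two blocks, so the sum of their $\beta_J^2$ is $\lesssim B$.

Fix all the signs. Each nonzero $v_J$ has integral zero, is bounded by
$|J|^{-1/2}$, has Lipschitz constant $\lesssim |J|^{-3/2}$, and is supported on
the interval $A_I(\hat J)$, whose length is between $|J|$ and $3|J|$. Within a
level, at most two functions share such an interval, and distinct intervals
have disjoint interiors. If $|J| = r|J'|$ with $r \ge 1$, then subtracting a
constant from $v_J$ shows that
$|\langle v_J, v_{J'}\rangle| \lesssim r^{-3/2}$. Between these two levels,
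each $v_J$ meets $O(r)$ of the $v_{J'}$, and each $v_{J'}$ meets $O(1)$ of the
$v_J$. By Schur's test, the corresponding part of the Gram matrix has norm
$\lesssim 1/r$. Summing over $r$ bounds the norm of the whole Gram matrix.
Thus, for every $h \in L^2(\Omega)$ and every choice of signs,
\[
\sum_I \langle h, u_I\rangle^2
\le C_\kappa B \sum_J \langle h, v_J\rangle^2
\le C_\kappa B\,\|h\|_2^2.
\]
Reveal the signs in order of decreasing $|I|$. Then $u_I$ is known before
$\sigma_I$ is. Since $\cosh y \le e^{y^2/2}$, the exponential of
$\sum_I (\sigma_I\langle h,u_I\rangle - \langle h,u_I\rangle^2/2)$ has mean at
most 1. It follows that
\begin{equation}
\label{subgaussian}
\E e^{\langle h, X'\rangle} \le e^{C_\kappa B\|h\|_2^2}.
\end{equation}

Let $\Pi$ denote linear interpolation on $\Omega$ with mesh $\kappa/m$, so that
there are $2m/\kappa$ cells. Taking $h$ in~(\ref{subgaussian}) to be constant
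on each cell shows that the vector of increments of $\Pi X$, divided by
$C_\kappa\sqrt{B/m}$, satisfies the hypothesis of (A). By
Lemma~\ref{basic}(a,b), $\E N(\Pi X) \le C_\kappa\Gamma\sqrt{B}$. Convexity and
invariance now give
\begin{equation}
\label{Y}
N(Y) \le C_\kappa\Gamma\sqrt{B},
\qquad \text{where} \qquad Y = \E[(\Pi X) \circ \theta].
\end{equation}

{\it Step 4: the average reproduces the given function.}
By definition, $Y = \sum_J \beta_J|J|^{1/2}\tilde\psi_J$, where
\[
\tilde\psi_J = \frac{1}{\delta\,d_J\,p_I}\,
\E\bigl[\sigma_I\,1_{G_I}\,\bigl(\Pi(\Psi_J \circ A_I^{-1})\bigr)\circ\theta\bigr].
\]
Write $\ell = |J|$ and $e_J = \psi_J - \tilde\psi_J$. We claim that $e_J$
vanishes at distances greater than $\ell$ from $\hat J$, and that
\begin{equation}
\label{error}
\|e_J\|_\infty \lesssim \kappa, \qquad \|e_J'\|_\infty \lesssim 1/\ell.
\end{equation}
On $G_I$, interpolation enlarges the support by at most $2\kappa\ell$ in the
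coordinates of $I$, and $\theta_I$ moves points by at most $2\kappa\ell$. This
gives the claim about the support. Interpolation changes
$\Psi_J \circ A_I^{-1}$ by $O(\kappa^2\ell)$ and its derivative by $O(\kappa)$.
Since $\E\theta' = 1$ and $\delta d_J \ge \kappa\ell/6$, its contribution to
$e_J$ obeys~(\ref{error}). So we may omit $\Pi$. By independence,
$\tilde\psi_J(t)$ then becomes $\E[\sigma_I\Psi_J(\theta_I(t))]/(\delta d_J)$.
Taylor's formula and~(\ref{move}) give
\begin{align*}
\E[\sigma_I\Psi_J(\theta_I(t))]
&= \delta\dist(t,\partial I)\,\psi_J(t) + O(\kappa^2\ell), \\
\frac{d}{dt}\E[\sigma_I\Psi_J(\theta_I(t))]
&= \E\bigl[\sigma_I\bigl(\psi_J(\theta_I(t)) - \psi_J(t)\bigr)\theta_I'(t)\bigr]
+ \delta h_I(t)\psi_J(t) = O(\kappa).
\end{align*}
On $\hat J$ we have $\dist(t,\partial I)/d_J = 1 + O(1/B)$, and
$1/B \le \kappa$. This proves~(\ref{error}).

{\it Step 5: absorbing the error.}
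Let $Y_1$ and $Y_2$ come from the two systems, extended by zero to the real
line, and let
\[
e = F_0 - Y_1 - Y_2 = \sum_{J \text{ fine}} \beta_J|J|^{1/2}e_J.
\]
Fix levels $k$ and $k'$, and put $r = 2^{|k-k'|}$. By~(\ref{error}), a term at
level $k$ contributes to a coefficient $a_{J'}(e)$ at level $k'$ at most a
constant times
\[
|\beta_J|\,2^{(k'-k)/2}\min(\kappa, 2^{k-k'})
\le |\beta_J|\,\kappa^{1/8}r^{-3/8}.
\]
It contributes only if the support of $e_J$ contains an endpoint or the
midpoint of $J'$, so each $J'$ receives $O(1)$ contributions from level $k$.
Let $J'$ range over a block. If $k' \ge k$, then the contributing $J$ lie in
$O(1)$ blocks and each contributes $O(r)$ times. If $k' \le k$, then they lie
in $O(r)$ blocks and each contributes $O(1)$ times. Either way, the sum of
$\beta_J^4$ over the contributions is $\lesssim rB$. So level $k$ adds
$\lesssim \kappa^{1/8}r^{-1/8}$ to the norm on that block, and summing over $k$
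gives $\|a(e)\| \lesssim \kappa^{1/8}$. Fix $\kappa$ so that
$\|a(e)\| \le 1/2$.

Let $e^\circ \in \mathcal{F}$ have the coefficients $a(e)$, and partition the
real line at $0, 1/m, \dots, 1$. This partition attains $N(F_0)$. Since
$\|e\|_\infty \lesssim \sum_{2^k \ge B} B^{1/4}2^{-k/2} \lesssim 1$, the
increments of $e$ and of $e^\circ$ along it differ by a sequence whose $\ell^1$
norm is $\lesssim 1$. Hence
\[
N(F_0) \le N(Y_1) + N(Y_2) + \Theta/2 + O(\Gamma).
\]
Combining this with~(\ref{coarse}) and~(\ref{Y}) and maximizing over $F$ gives
$\Theta \le C_\kappa\Gamma\sqrt{B} + \Theta/2$, as required.
\end{proof}

Parameterizing a graph by its square variation turns Theorem~\ref{core} into
a bound on every metric.

\begin{theorem}
\label{domination}
For every metric $N$, every $n \ge 2$, and every finite sequence $x$,
\begin{equation}
\label{dom}
N(x) \lesssim \eta_n(N)\Bigl(\sqrt{n}\,(\log n)^{1/4}\,V(x) + \|x\|_1\Bigr).
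\end{equation}
The same holds for every distribution $P$, with $N(P)$, $V(P)$, and
$\ECE(P) \le 1$ in place of $N(x)$, $V(x)$, and $\|x\|_1$.
\end{theorem}

\begin{proof}
Assume that $V(x) = 1$, and let $F$ be the polygonal path starting at 0 with
increments $x$. The function $\omega(t) = V(F|_{[0,t]})^2$ rises continuously
from 0 to 1, and $|F(t)-F(s)|^2 \le \omega(t) - \omega(s)$ for $s < t$. So
$F = H \circ \omega$, where $|H(t)-H(s)| \le |t-s|^{1/2}$, $N(H) = N(x)$, and
$\TV(H) = \|x\|_1$.

Let $m = 2^K \in [n,2n)$, and let $H_m$ interpolate $H$ linearly at the
multiples of $1/m$. Then $|H(1)| \le 1$ and $|a_J(H)| \le 1$, so
Theorem~\ref{core} with $B \asymp \sqrt{K}$ gives
$N(H_m) \lesssim K^{1/4}\rho_n/\sqrt{n}$. Moreover,
$\|H - H_m\|_\infty \le m^{-1/2}$ and $\TV(H - H_m) \le 2\|x\|_1$, so
Lemma~\ref{basic}(d) gives
$N(H - H_m) \lesssim \rho_n/\sqrt{n} + \rho_n\|x\|_1/n$. This
proves~(\ref{dom}). For a distribution, apply~(\ref{dom}) to each partition.
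\end{proof}

For a random walk, Theorem~\ref{core} also removes the iterated logarithm that
(C) would introduce.

\begin{corollary}
\label{envelope}
For $n \ge 2$, with the supremum taken over all metrics,
\[
\E\,\sup_N \frac{N(\epsilon_1,\dots,\epsilon_n)}{\rho_n(N)}
\lesssim (\log n)^{1/4}.
\]
\end{corollary}

\begin{proof}
Take $m$, $K$, and $B$ as in the preceding proof. Let $F$ have increments
$\epsilon_i/\sqrt{m}$ on the first $n$ cells of length $1/m$ and be constant
afterward. Within a level, the coefficients $a_J(F)$ are independent Rademacher
sums with variances at most $1/4$. Call a block bad if
$B^{-1}\sum a_J^4 > 16$. Since $\E a_J^4 \le 1$ and each moment of $a_J$ is
bounded, Markov's inequality for the sixteenth moment of the centered sum shows
that a block is bad with probability $\lesssim B^{-8}$.

The affine part of $F$ contributes at most $2|F(1)|\rho_n/\sqrt{n}$ to $N(F)$,
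and $\E|F(1)| \le 1$. By Theorem~\ref{core}, the good blocks together
contribute $\lesssim K^{1/4}\rho_n/\sqrt{n}$. The bad blocks of level $k$ form
a comb whose vector of heights has Euclidean norm $b_k$, where
$b_k^2 = 2^{-k}\sum_{\text{bad}} a_J^2$. This comb has square variation
$\lesssim b_k$ and $\ell^1$ norm $\lesssim \sqrt{n}\,b_k$, so by~(\ref{dom}) it
contributes $\lesssim b_kK^{1/4}\rho_n/\sqrt{n}$. All these bounds hold
simultaneously for every $N$. Finally, the Cauchy-Schwarz inequality gives
$\E b_k^2 \lesssim B^{-4}$, so $\E\sum_k b_k \lesssim K/B^2 \lesssim 1$.
\end{proof}

\subsection{A rival for every metric}
\label{lower}

This subsection proves the matching lower bound, Theorem~\ref{rival}. For a
function $w$ on $[0,1]$ that does not vanish on all of $\{1/n,2/n,\dots,1\}$,
define the metric
\[
N_w(x) = \max\Bigl\{\Bigl|\sum_i w(\tau_i)x_i\Bigr| :
\tau_1 \le \tau_2 \le \cdots \text{ in } \{1/n,2/n,\dots,1\}\Bigr\}.
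\]
The following lemma is essentially the bound for up-right matching
of~\cite{leighton} and~\cite{rhee}. We include a proof, along the lines
of~\cite{coffman} and~\cite{talagrand14}.

\begin{lemma}
\label{matching}
If $n \ge 2$, $|w| \lesssim 1$, and $|w(s)-w(t)| \lesssim |s-t|^{1/2}$, then
$\rho_k(N_w) \lesssim \sqrt{k}\,(\log n)^{3/4}$ for every $k$.
\end{lemma}

\begin{proof}
Let $T$ be the set of nondecreasing functions
$\tau : [0,1] \to \{1/n,\dots,1\}$, and let
\[
Z_\tau = \sqrt{k}\sum_{i=1}^k \epsilon_i \int_{(i-1)/k}^{i/k} w(\tau(t))\,dt.
\]
Then $\rho_k(N_w) \le \sqrt{k}\,\E\sup_\tau|Z_\tau|$, each $Z_\tau$ has
variance $\lesssim 1$, and the increments are subgaussian with respect to a
constant multiple of $d(\tau,\tau') = \|\tau-\tau'\|_1^{1/2}$. We construct
sets $T_j$ for (B).

Suppose first that $2^j \le n$. Complete the graph of $\tau$ to a monotone
curve from $(0,0)$ to $(1,1)$. The shear $(t,y) \mapsto (t+y,y)$ takes the
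curve to the graph of a 1-Lipschitz function $\phi$ on $[0,2]$. It preserves
area, and hence $L^1$ distances. Expand $\phi' = 1/2 + \sum_{i \ge 0} f_i$,
where $f_i$ lies in the span of the $2^i$ Haar functions of generation $i$.
Then $\sum_i\|f_i\|_2^2 \le 2$, and any $f$ in that span has an antiderivative
of $L^1$ norm $\lesssim 2^{-i}\|f\|_2$.

Let $\alpha_j$ be the least integer power of two that is at least $2^{-j}$ and
at least $2^{-|i-j|/2}\|f_i\|_2$ for every $i$. Then
$\sum_j\alpha_j^2 \lesssim 1$. Discard the $f_i$ with $i > j$. For $i \le j$,
approximate $f_i$ within $4^{i-j}\alpha_j$ by a point of a fixed net for the
ball of radius $2^{(j-i)/2}\alpha_j$; the logarithm of the size of this net is
$\lesssim 2^i(j-i+1)$. These changes move $\phi$ by $\lesssim 2^{-j}\alpha_j$
in $L^1$. There are $O(j+1)$ possible values of $\alpha_j$, so there are
$e^{O(2^j)}$ approximants in all. Replacing each with a nearest member of $T$
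gives a set $T_j$ with $d(\tau,T_j) \lesssim (2^{-j}\alpha_j)^{1/2}$.

Suppose next that $2^j > n$. Each $\tau$ consists of at most $n$ steps of
height $1/n$. Move each step to the nearest multiple of $1/q$, where
$q = n\lceil(2^j/n)^2\rceil$. There are at most
$\binom{q+n}{n} = e^{O(2^j)}$ outcomes, and
$d(\tau,T_j) \le q^{-1/2} \le \sqrt{n}\,2^{-j}$.

By H\"older's inequality,
\[
\sum_j 2^{j/2}d(\tau,T_j) \lesssim \sum_{2^j \le n}\alpha_j^{1/2} + 1
\lesssim (\log n)^{3/4},
\]
and (B) completes the proof.
\end{proof}

A weight chosen after seeing a random walk gains a constant at every scale,
which is more than Lemma~\ref{matching} allows against a fresh walk.

\begin{theorem}
\label{rival}
For every metric $M$ and every $n \ge 16$, there are a distribution $P$ and a
metric $N$ such that $\eta_k(N) \le k^{-1/2}$ for all $k$ and
\[
\sqrt{n}\,N(P) \gtrsim (\log n)^{1/4}\bigl(1 + \SNR_n(M,P)\bigr).
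\]
\end{theorem}

\begin{proof}
Given $\epsilon = (\epsilon_1,\dots,\epsilon_n)$, put
$z_J = \sum_i \Lambda_J(i/n)\epsilon_i$ and
$w = \sum_J \operatorname{sign}(z_J)|J|^{1/2}\Lambda_J$, summing over the
dyadic $J \subseteq [0,1]$ with $|J| \ge 4/n$. Then $w(0) = 0$ and
\[
|w(s)-w(t)| \lesssim \sum_k 2^{-k/2}\min(1, 2^k|s-t|) \lesssim |s-t|^{1/2},
\]
so Lemma~\ref{matching} applies. Taking $\tau_i = i/n$ gives
$N_w(\epsilon) \ge \sum_J |J|^{1/2}|z_J|$. By Khintchine's inequality, this sum
has mean $\gtrsim \sqrt{n}\sum_J|J| \gtrsim \sqrt{n}\log n$. The mean of
$1 + M(\epsilon)/\rho_n(M)$ is 2, so some realization of $\epsilon$ satisfies
\[
N_w(\epsilon) \gtrsim \sqrt{n}\,(\log n)\bigl(1 + M(\epsilon)/\rho_n(M)\bigr).
\]
Fix this realization. Let $P$ have equally likely scores $s_1 < \dots < s_n$ in
$[1/4,3/4]$, with probability of success $s_i + \epsilon_i/4$ at $s_i$. Every
metric has the same value at $P$ as at $\epsilon/(4n)$. Take for $N$ a small
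constant multiple of $N_w/(\log n)^{3/4}$.
\end{proof}

\subsection{Other estimators and other weights}
\label{robust}

This subsection examines two choices made in the definitions. First, the noise
floor describes the empirical value $N(\hat P_n)$, and a debiased estimator
might be more accurate. The following theorem shows that no estimator improves
the exponent. Its proof matches moments, as in~\cite{lepski}.

\begin{theorem}
\label{estimators}
Let $N$ be a metric and $0 < \gamma \le 1/2$. Suppose that, for every $n$, some
estimator based on $n$ observations is within $An^{-\gamma}$ of $N(P)$ with
probability at least $0.9$, for every $P$. Then
$\eta_n(N) \le n^{-\gamma+o(1)}$.
\end{theorem}

\begin{proof}
Let $\varphi(n)$ be the value of $N$ on the comb with $n$ heights equal to 1.
Pooling the two entries of a tooth deletes it, so $\varphi$ is nondecreasing;
it is also subadditive. Separating positive from negative heights and using
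convexity shows that $N \le 2\varphi(n)$ on any comb with at most $n$ nonzero
heights, all in $[-1,1]$.

Fix $0 < \xi < 1/2$, and put $\lambda = n^{-\xi}$ and $L = \lceil\log n\rceil$.
By Markov's inequality for derivatives, a polynomial $p$ of degree at most $L$
satisfies
\[
\Bigl|\frac{p(\lambda)+p(-\lambda)}{2} - p(0)\Bigr|
\le \lambda^2L^4\max_{[-1,1]}|p|.
\]
By the Hahn-Banach theorem, this functional is integration against a signed
measure $\nu_+ - \nu_-$ on $[-1,1]$ of total variation at most $\lambda^2L^4$.
So the probability measures $\pi_0$ and $\pi_1$ proportional to
$\delta_0 + \nu_+$ and to $(\delta_\lambda + \delta_{-\lambda})/2 + \nu_-$ have
the same first $L$ moments, where $\delta_y$ denotes the point mass at $y$.

Take $2n$ equally likely scores $s_1 < \dots < s_{2n}$ in $[1/4,3/4]$. Draw
$c_1,\dots,c_n$ independently from $\pi_0$, or from $\pi_1$, and let the
probabilities of success be $s_{2i-1} + c_i/4$ and $s_{2i} - c_i/4$. Then
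$8nN(P)$ is the value of $N$ on the comb with heights $c_i$. With probability
tending to 1, under $\pi_1$ at least $n/3$ of the heights equal $\lambda$, so
this value is at least $\lambda\varphi(n)/3$. With probability tending to 1,
under $\pi_0$ the value is at most $2\varphi(\lceil n\lambda^2L^5\rceil)$.

Except with probability at most $n/L! \to 0$, no pair $\{s_{2i-1},s_{2i}\}$
receives more than $L$ of the $n$ observations. The likelihood of any such
sample is a polynomial of degree at most $L$ in each $c_i$, so the two mixtures
give it the same probability. The estimator therefore cannot distinguish the
mixtures, and for large $n$ we must have
\[
\lambda\varphi(n)/3 \le 2\varphi(\lceil n\lambda^2L^5\rceil) + 16An^{1-\gamma}.
\]
Let $\alpha$ be the infimum of the exponents $a \ge 1-\gamma$ for which
$\varphi(n) = O(n^a)$. The last inequality gives
$\alpha \le \max(\xi + (1-2\xi)\alpha,\ 1-\gamma+\xi)$. If $\alpha > 1-\gamma$,
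then $\alpha > 1/2$, and both terms of the maximum are less than $\alpha$ for
small $\xi$. Hence $\alpha = 1-\gamma$.

Finally, expand a walk with $n = 2^K$ steps in tents. Level $k$ is a comb with
$2^k$ teeth, whose largest absolute height has mean
$\lesssim \sqrt{n2^{-k}(k+1)}$. Thus
\[
\rho_n \lesssim N(1)\sqrt{n} + \sum_{k<K}\varphi(2^k)\sqrt{n2^{-k}(k+1)}
\le n^{1-\gamma+o(1)},
\]
and monotonicity of $\rho_n$ covers the other values of $n$.
\end{proof}

Second, a weighted calibration error with fixed weights need not be invariant,
and it can be very sensitive when the scores happen to line up with the
weights. The following theorem shows that it {\it guarantees} no more than an
invariant metric does. The construction is that of~\cite{brunel}.

\begin{theorem}
\label{weights}
Let $W(P) = \sup_w|\E[w(S)(R-S)]|$, where $w$ ranges over any uniformly bounded
class. There is an $N$ satisfying (M1)--(M3) with
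\[
\eta_n(N) \le \sup_{s_1,\dots,s_n}
\E\sup_w\Bigl|\frac1n\sum_{i=1}^n\epsilon_iw(s_i)\Bigr|
\]
for all $n$, and with the following property. For every sequence $x$ with
$0 < \|x\|_1 \le 1/4$ and every $\xi > 0$, some distribution $P$ satisfies
$W(P) \le N(x) + \xi$, while $M(P) = M(x)$ for every metric $M$.
\end{theorem}

\begin{proof}
Fix scores $t_1 < t_2 < \cdots$ in $[1/4,3/4]$. Taking limits along a free
ultrafilter, put
\[
N_0(x_1,\dots,x_k) =
\lim_{i_1}\cdots\lim_{i_k}\,\sup_w\Bigl|\sum_j x_jw(t_{i_j})\Bigr|.
\]
Then $N_0$ satisfies (M1), (M2), and the stated bound on the noise floor. Let
$x^{(q)}$ be the result of splitting every entry of $x$ into $q$ equal parts.
Splitting does not increase $N_0$, so
$N(x) = \inf_q N_0(x^{(q)}) = \lim_q N_0(x^{(q!)})$. This $N$ satisfies (M1)
and (M2), is at most $N_0$, and is unchanged when one entry is split into equal
parts.

For (M3), slide an adjacent pair $(a,b)$ through $q$ consecutive positions in a
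run of zeros and average. The pair becomes
$(a/q, (a+b)/q, \dots, (a+b)/q, b/q)$, which is within $O(1/q)$ in $\ell^1$ of
$q$ equal parts of $a+b$ followed by a zero. Convexity and $q \to \infty$ give
(M3).

Given $x$ and $\xi$, choose $y = x^{(q)}$ and $i_1 < i_2 < \cdots$ such that
$\sup_w|\sum_j y_jw(t_{i_j})| \le N(x) + \xi$. Let the score $t_{i_j}$ have
probability $|y_j|/\|y\|_1$ and probability of success
$t_{i_j} + \operatorname{sign}(y_j)\|y\|_1$.
\end{proof}

\subsection{Consequences}
\label{consequences}

The upper and lower bounds together determine the price of a universal
standard.

\begin{theorem}
\label{main}
For $n \ge 16$,
\[
\inf_M D_n(M) \asymp (\log n)^{1/4}
\qquad \text{and} \qquad
D_n(V) \lesssim (\log n)^{1/4}\sqrt{\log\log n}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{rival} gives the lower bound. For the upper bound, let
$M(x) = \sup_N N(x)/\eta_n(N)$. This is finite, since $\eta_n(N) \ge N(1)/n$,
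and it inherits (M1)--(M3). For all $N$ and $P$,
\[
\SNR_n(N,P) \le M(P) = \eta_n(M)\SNR_n(M,P),
\]
and Corollary~\ref{envelope} says that $\eta_n(M) \lesssim (\log n)^{1/4}$. The
bound for $V$ follows from Theorem~\ref{domination} and~(\ref{Vfloor}).
\end{proof}

The results also have a form that involves no sample size. Call a metric
{\it parametric} if its noise floor is $O(n^{-1/2})$, as holds for the ECCE-MAD
and the ECCE-R.

\begin{corollary}
\label{parametric}
\leavevmode
\begin{enumerate}
\item[(a)] If $\eta_n(N) \le A/\sqrt{n}$ for all $n$, then every imperfectly
calibrated $P$ satisfies
\[
N(P) \lesssim A\,V(P)\,\log^{1/4}\bigl(2\ECE(P)/V(P)\bigr).
\]
\item[(b)] For every parametric metric $M$, there is a parametric metric that
is not bounded by any constant multiple of $M$.
\item[(c)] If any estimator of a metric $N$ attains the rate $n^{-1/2}$ in the
sense of Theorem~\ref{estimators}, then for each $\xi > 0$ we have
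$N(P) = O(V(P)^{1-\xi})$, uniformly in $P$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $n = \lceil 2\ECE(P)^2/V(P)^2\rceil$ in Theorem~\ref{domination}.
For (b), let $N_j$ and $P_j$ come from Theorem~\ref{rival} with
$(\log n)^{1/4} \ge 4^j$. The metric $N = \sum_{j \ge 1} 2^{-j}N_j$ is
parametric, and $M(P_j)/N(P_j) \to 0$. For (c), combine
Theorem~\ref{estimators} with Theorem~\ref{domination} for
$n = \lceil 2/V(P)^2\rceil$.
\end{proof}

\section{Results and discussion}
\label{results}

This section applies the theory to two families of distributions for which the
metrics can be evaluated by hand.

\subsection{Alternating miscalibration}

Let $P_k$ be the example that opened the introduction, with $k \le n$. Its
sequence consists of $k$ entries $\pm 1/(4k)$ with alternating signs. Both
cumulative errors equal $1/(4k)$, while $\ECE_m(P_k) \le \min(m,k)/(4k)$, with
equality for $m = k$, and $V(P_k) = 1/(4\sqrt{k})$.

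The cumulative errors have noise floors $\asymp n^{-1/2}$. For $m \le n$, the
noise floor of $\ECE_m$ is $\asymp \sqrt{m/n}$; bins of equal size give the
lower bound, and the Vapnik-Chervonenkis bound for unions of intervals gives
the upper. The rival $\ECE_k$ thus has a signal-to-noise ratio
$\asymp \sqrt{n/k}$ at $P_k$. Taking $k = \lceil\sqrt{n}\,\rceil$ shows that
\[
D_n(\text{ECCE-MAD}) \gtrsim n^{1/4},
\qquad D_n(\text{ECCE-R}) \gtrsim n^{1/4}.
\]
Taking $k = 1$ and $k = \lceil\sqrt{mn}\,\rceil$ shows that
\[
D_n(\ECE_m) \gtrsim \max\bigl(m^{1/2}, (n/m)^{1/4}\bigr) \ge n^{1/6}.
\]
So the cumulative errors do give up resolution, even though they have no
parameter to set; in this respect they act like a bounded number of bins. The
square variation attains the ratio $\sqrt{n/k}$ up to $\sqrt{\log\log n}$, for
all $k$ at once. It also gives $\ECE_m(P) \le \sqrt{m}\,V(P)$ for every $m$ and
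$P$, whereas the corresponding bound in terms of the ECCE-R needs the factor
$m$.

\subsection{Multiscale miscalibration}

Let $n = 2^K$, and put
\[
F(t) = \sum_{k=1}^K 2^{-k/2}\sin(2\pi2^kt),
\qquad
w(t) = \sum_{k=1}^K 2^{-k/2}\cos(2\pi2^kt).
\]
Both functions are H\"older continuous with exponent $1/2$, uniformly in $K$,
and both have derivatives $O(\sqrt{n})$. The sequence $x$ of increments of $F$
along the multiples of $1/n$ therefore has $V(x) \lesssim 1$ and
$\|x\|_1 \lesssim \sqrt{n}$, while
\[
N_w(x) \ge \sum_i w(i/n)x_i = \int_0^1 wF'\,dt + O(1) = \pi K + O(1).
\]
Lemma~\ref{matching} gives $\sqrt{n}\,\eta_n(N_w) \lesssim K^{3/4}$. Hence the
factor $(\log n)^{1/4}$ in Theorem~\ref{domination} cannot be reduced. The
extremal miscalibration is spread evenly over all scales, and the rival that
exploits it must know its phase at each of them.

\section{Conclusion}
\label{conclusion}

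Among seminorms of the cumulative differences that stretching the axis cannot
alter, none is best on every distribution. The unavoidable loss is small, of
order exactly $(\log n)^{1/4}$, whereas the customary binned and cumulative
metrics lose powers of $n$.

The square variation comes within $\sqrt{\log\log n}$ of the optimum and, like
the cumulative errors, leaves the analyst nothing to choose. It takes $O(n^2)$
operations to compute. If $C_0 = 0, C_1, \dots, C_n$ are the cumulative
differences, then $V^2 = v_n$, where $v_0 = 0$ and
$v_k = \max_{j<k}(v_j + (C_k - C_j)^2)$.

The constants in the proofs are large and have not been optimized, so the
theorems compare rates and do not rank metrics at a particular sample size. The
exactly optimal metric of Theorem~\ref{main} is defined by a supremum over all
metrics. Whether an efficiently computable metric can shed the last factor of
$\sqrt{\log\log n}$ remains open.

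\end{document}
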